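# Gap-Free Regret for Online Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching for $K$ users with caches of size $M$, whose requests are drawn independently from an unknown distribution on $N$ files. Nayak, Shah and Karamchandani bounded the regret against the popularity-threshold oracle by $O(\Delta^{-2}+N/M)$, where $\Delta$ is the distance from the threshold to the nearest file popularity. We give a policy whose regret against the same oracle is $O(KM+M\ln^2M)$ for every distribution, library size and horizon. A variant has the same guarantee and updates the caches $O(\ln KM)$ times in expectation. For large libraries, we prove a lower bound of $\Omega(KM)$ for all policies, so the upper bound is order-optimal when $K\ge\ln^2M$. We also show that the restricted class of policies studied earlier has worst-case regret exponential in $K$.

## I. Introduction

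Caches reduce peak traffic by storing content near users before it is requested. Maddah-Ali and Niesen [1], [2] showed that on a broadcast link they also create coded multicasting opportunities. For non-uniform requests [3], Zhang, Lin and Wang [4] proved that a simple rule is optimal up to constant multiplicative and additive gaps: apply the decentralized scheme of [2] to the files with popularity at least $1/(KM)$.

Nayak, Shah and Karamchandani [5] asked how well this rule can be matched when the popularities $p_i$ are unknown. Their policy $\mathcal P$ thresholds the empirical popularities. Let $K_o$ be the oracle's rate, $\Delta_i=|p_i-\frac1{KM}|$ and $\Delta=\min_i\Delta_i$. Their main theorem bounds the regret by

$$R_{\mathcal P}(T)\le \min\Big\{2+\sum_i\Delta_i,\,4\Big\}\frac{K-K_o}{K\Delta^2}+\frac NM-1-K_o. \tag{1}$$

This bound diverges as any one file approaches the threshold, and it grows with $N$. It is large even for well-separated distributions: if some file is unpopular and $K_o\le K/2$, the first term is at least $K^2M^2$.

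We replace (1) by $O(KM+M\ln^2M)$, with no assumption on the distribution. Our policy does not guess the status of files near the threshold, but caches them at an intermediate level. The memory misplaced in this way costs an amount linear in the number of such files, while the new multicasting opportunities save an amount quadratic in it. A second quadratic saving, from correlating the caches, absorbs the remaining estimation error.

To our knowledge, (1) was the best horizon-independent bound for this problem. Later work obtains $O(\sqrt T)$ regret for adversarial requests [6], and evaluates a ranking-based policy by simulation against a different oracle [7]. For a single uncoded cache, gap-dependent constant regret is proved in [8].

Several of our ingredients have precedents. The formula in Lemma 1 is an analogue, for unequally cached files, of the formula of Wang et al. [9] for unequal caches. Coding across differently cached bits appears in [10], [11]. Correlated placement is the idea behind the centralized scheme of [1]. Absorbing noise in a negative quadratic term is a familiar device in statistical aggregation [12].

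Section II describes the model. Section III gives the policy and bounds its regret and switching cost. Section IV proves the lower bounds, and Section V concludes. The lemmas are proved in the Appendix.

## II. System Model

We use the model of [5]. A server holds $N$ independent, uniformly random files $W_1,\dots,W_N$ of $F$ bits each and broadcasts to $K$ users. In slot $t$, it first places $MF$ bits $Z_k(t)$ in the cache of each user $k$. Each user then requests a file, and the server sends a message from which every user decodes its file with the help of its cache. Requests are i.i.d. across users and slots, with unknown pmf $\mathbf p$.

We assume $K\ge2$ and $1\le M\le N-1$. As usual, $F$ is large and rounding to whole bits is ignored. Write $\theta=1/(KM)$ and $p(S)=\sum_{i\in S}p_i$. The letters $C,c$ denote positive universal constants that may change between occurrences.

Decentralized coded caching [2] of a fraction $q$ of each file in a set of total probability $y$ has expected rate

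$$g(q,y)=\frac{1-q}{q}\big(1-(1-qy)^K\big)=\sum_{j=1}^K\mathbb P(\mathrm{Bin}(K,y)\ge j)(1-q)^j .$$

This function is convex and nonincreasing in $q$, with $g(0,y)=Ky$.

A *set scheme* picks a set $S$ of $s$ files. It caches them at level $h_s$ and all other files at level $\ell_s$, where

$$(\ell_s,h_s)=\Big(\frac{M-s}{N-s},\,1\Big)\ \text{ if } s\le M,\qquad (\ell_s,h_s)=\Big(0,\,\frac Ms\Big)\ \text{ if } s>M.$$

Its exact expected rate is $D(s,p(S))$, where

$$D(s,y)=g(h_s,y)+g(\ell_s,1-y).$$

In $y$, the function $D$ is nonincreasing and $K$-Lipschitz. In $s$, it is nondecreasing, and it is $1/M$-Lipschitz for $s\ge M$.

The oracle uses $S^\star=\{i:p_i\ge\theta\}$, of size $N_1$, so $K_o=D(N_1,p(S^\star))$. Leaving spare memory unused, or replacing this rate by the upper estimate in [4], only increases $K_o$. Our upper bounds therefore cover those conventions too.

Let $K_\pi(t)$ be the expected rate of policy $\pi$ in slot $t$, given the past. Define

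$$R_\pi(T)=\sum_{t=1}^T\mathbb E[K_\pi(t)-K_o],\qquad R^+_\pi=\sum_{t=1}^\infty\mathbb E\big[(K_\pi(t)-K_o)_+\big].$$

The first quantity is the regret of [5]. The second bounds it for every $T$, and gives no credit for slots in which the policy beats the oracle. The switching cost $S(T)$ is the expected number of slots up to $T$ in which the caches change.

An example shows why intermediate levels help. Let $K=M=2$, so that $\theta=1/4$, and let $\mathbf p=(\frac12,\frac14+\epsilon,\frac14-\epsilon)$.

| Placement | Levels | Rate |
|---|---|---|
| Oracle | $(1,1,0)$ | $1/2-2\epsilon$ |
| Wrong guess | $(1,0,1)$ | $1/2+2\epsilon$ |
| Hedged | $(1,\frac12,\frac12)$ | $7/16$ |

The hedged placement does not need to know which of the last two files is popular. Yet it is at least as good as the oracle whenever $\epsilon\le1/32$.

## III. Online Scheme and Achievable Regret

We first describe the placements. A *label* is an exchangeable random vector $\omega\in[0,1]^K$ with uniform marginals. The bits of each file receive labels in the proportions prescribed by its law. User $k$ stores a bit if $\omega_k$ is at most the level of its file.

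We split the files into blocks $B_1,B_2,B_3$, with sizes $n_b$, masses $P_b=p(B_b)$ and levels $q_1\le q_2\le q_3$. Put $X_0=0$ and $X_b=\sum_{j\le b}q_jP_j$.

**Lemma 1.** *If the requested files have levels $q_{(1)}\le\dots\le q_{(K)}$, they can be delivered at rate*

$$\sum_{j=1}^K\mathbb P\big(\omega_l>q_{(l)}\text{ for all }l\le j\big).\tag{2}$$

*Changing one request changes (2) by at most 1. If $\omega$ has independent coordinates, the expectation of (2) is*

$$\Phi(q,P)=K\sum_{b=1}^3P_b(1-q_b)\int_0^1(1-X_{b-1}-zq_bP_b)^{K-1}dz.\tag{3}$$

*The $b$-th term of (3) is at most $1/q_b-1$. On sub-probability vectors $P$, we have $0\le\partial\Phi/\partial P_b\le K$.*

For a guess $s\in[0,n_2+n_3]$ of $N_1$, define

$$a_1=0,\quad a_2=\frac{(s-n_3)_+}{n_2},\quad a_3=\min\Big\{1,\frac s{n_3}\Big\},\qquad q_b(s)=\ell_s+a_b(h_s-\ell_s),$$

with $a_2=0$ if $n_2=0$ and $a_3=1$ if $n_3=0$. Since $\sum_bn_ba_b=s$, we have $\sum_bn_bq_b(s)=M$. Write $\Phi_s(P)=\Phi(q(s),P)$. We call the integers $n_3,\dots,n_3+n_2$ *main* sizes and the reals in $[0,n_3)$ *auxiliary* sizes.

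Auxiliary sizes use labels with independent coordinates. Main sizes use the following correlated labels. Put $\lambda=h_s$ if $s>M$ and $\lambda=\ell_s$ otherwise. Let $r$ be the least positive integer with $u:=1-(1-\lambda)^{1/r}\le1/K$. Hold $r$ independent lotteries, each with at most one winner, in which each user wins with probability $u$. The set $L$ of winners satisfies $\mathbb P(k\in L)=\lambda$. Given $L$, draw the $\omega_k$ independently, uniform on $[0,\lambda]$ for $k\in L$ and on $(\lambda,1]$ otherwise.

For either kind of size, let $\Psi_s(P)$ be the resulting expectation of (2).

To quantify the saving from correlation, we associate with each main size the reference levels

$$\bar q(s)=(0,\,a_2h_s,\,1)\ \text{ if }\ell_s\le\tfrac12,\qquad \bar q(s)=(1,1,1)\ \text{ if }\ell_s>\tfrac12,$$

and set

$$\Gamma_s(P)=\frac sM-1\ \text{ if }s>M,\qquad \Gamma_s(P)=|\Phi_s(P)-\Phi(\bar q(s),P)|\ \text{ if }s\le M.$$

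For auxiliary sizes, set $\Gamma_s=0$. Finally, let

$$J_s=\Phi_s-\kappa\Gamma_s^2,\qquad\kappa=10^{-7}/K.$$

Our policy $\mathcal H$ caches all files uniformly in slots 1 and 2. For $m=1,2,4,\dots$, *epoch $m$* consists of slots $2m+1,\dots,4m$. Put

$$x=\frac mM,\qquad \eta=\min\Big\{\frac1{20},\ 5\sqrt{\frac{\ln(2+x)}x}\Big\}.$$

At the start of the epoch, the policy does the following.

- It computes the empirical pmf $\hat{\mathbf p}$ of slots $1,\dots,m$. File $i$ goes to $B_1$ if $\hat p_i\le(1-\eta)\theta$, to $B_3$ if $\hat p_i\ge(1+\eta)\theta$, and to $B_2$ otherwise.
- It computes the empirical block masses $\hat P$ from slots $m+1,\dots,2m$.
- It chooses $\hat s$ to minimize $J_s(\hat P)$, over all sizes if $m\le KM^2$ and over main sizes otherwise. It uses the placement of size $\hat s$ throughout the epoch.

**Theorem 1.** *For every request distribution and every horizon $T$,*

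$$R_{\mathcal H}(T)\le R^+_{\mathcal H}\le C\,(KM+M\ln^2M).$$

*Proof.* The rate never exceeds $K$, so the first two slots and the epochs with $x<2\cdot10^5$ contribute at most $CKM$. Fix a later epoch, and let $K_m=\Psi_{\hat s}(P)$ be its rate.

Call file $i$ *bad* if $i\in B_1\cap S^\star$, or $i\in B_3\setminus S^\star$, or $i\in B_2$ and $|p_i-\theta|>2\eta\theta$. Let $\delta=\sum_{i\text{ bad}}\max\{p_i,\theta\}$.

**Lemma 2.** $\mathbb E\delta\le2x^{-3}$.

Call a pmf *regular* for the given blocks if

- $p_i\le1.2\theta$ outside $B_3$,
- $p_i\ge\theta/2$ outside $B_1$, and
- $p_i\le(1+5\eta)p_j$ for all $i,j\in B_2$.

The next three lemmas are deterministic. They hold for any $\eta\le1/20$ and any regular pmf with block masses $P$.

**Lemma 3.** *If $B_3\subseteq S\subseteq B_2\cup B_3$ and $s=|S|$, then*

$$\Phi_s(P)\le D(s,p(S))+\frac{13\eta^2}{h_s}\,\mathbf 1\Big\{\eta>\frac{h_s}{40M}\Big\}.$$

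**Lemma 4.** *For every size $s$, $\ \Psi_s(P)\le\Phi_s(P)-2\kappa\Gamma_s(P)^2$.*

**Lemma 5.** *There is a universal $c_1\in(0,1/100]$ for which the following holds with $\zeta_0=c_1/(K^2M^3)$. Let $\hat P$ be a probability vector with*

$$\zeta:=K\sum_b\big(\sqrt{\hat P_b}-\sqrt{P_b}\big)^2\le\frac1{100},$$

*and let $\hat s$ minimize $J_s(\hat P)$ over main sizes. Then for every main size $s$,*

$$\Psi_{\hat s}(P)\le\Phi_s(P)-\frac\kappa2\Gamma_s(P)^2+CK^{1/3}\zeta^{2/3}\mathbf 1\{\zeta>\zeta_0\}.$$

If $s\le2M$, then $h_s\ge1/2$. If $s>2M$, then $1/h_s\le2\Gamma_s$ and $26\eta^2\Gamma_s-\kappa\Gamma_s^2/2\le CK\eta^4$. Lemma 3 therefore gives

$$\Phi_s(P)-\frac\kappa2\Gamma_s(P)^2\le D(s,p(S))+C\rho,\qquad \rho:=K\eta^4+\eta^2\mathbf 1\Big\{\eta>\frac1{80M}\Big\}.\tag{4}$$

*1) Epochs with $m\le KM^2$.* We claim that

$$K_m-K_o\le C\big(K\sqrt\delta+K\|\hat P-P\|_1+\rho\big).\tag{5}$$

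This is trivial if $\delta>1/20$. Otherwise, replace the probability of every bad file by $\theta$ and normalize. The normalizer lies in $[1-\delta,1+\delta]$, so the resulting pmf $\tilde{\mathbf p}$ is regular and $\|\tilde{\mathbf p}-\mathbf p\|_1\le2\delta$.

By Lemma 1, $\Psi_s$ and $J_s$ are $2K$-Lipschitz in the $\ell_1$ norm. By Lemma 4, $\Psi_{\hat s}(\tilde P)\le J_{\hat s}(\tilde P)$. Hence, for every size $s$,

$$K_m\le J_s(\tilde P)+CK(\delta+\|\hat P-P\|_1).$$

It remains to find $s$ with $J_s(\tilde P)\le K_o+C(K\sqrt\delta+\rho)$.

Start from $B_3\cup(S^\star\cap B_2)$, which has at most $N_1+\delta/\theta$ elements. Delete members of $B_2$ until at most $N_1$ files remain or no member of $B_2$ remains. Call the result $S$. At most $\delta/\theta$ files are deleted, and each is bad or has probability at most $1.1\theta$. Also $p(S^\star\cap B_1)\le\delta$. Thus $\tilde p(S)\ge p(S^\star)-6\delta$, and

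$$D(N_1,\tilde p(S))\le K_o+6K\delta.\tag{6}$$

If $|S|\le N_1$ or $N_1\ge M$, then $D(|S|,\tilde p(S))\le K_o+7K\delta$. By (4), the size $s=|S|$ works.

Otherwise $S=B_3$, $N_1<M$ and $N_1<n_3\le N_1+KM\delta$. Take

$$s=\min\big\{n_3,\max\{N_1,M\sqrt\delta\}\big\}\le M.$$

Then $q_1(s)=q_2(s)=\ell_s$ and $q_3(s)\ge s/n_3$, so Lemma 1 gives

$$J_s(\tilde P)\le\Phi_s(\tilde P)\le g(\ell_s,1-\tilde P_3)+\frac{n_3-s}{s}.$$

The last term is at most $K\sqrt\delta$. Either $s=N_1$ or $N_1<s\le M\sqrt\delta$, and in both cases $\ell_s\ge(1-\sqrt\delta)\ell_{N_1}$. By convexity and monotonicity of $g$, the first term is at most

$$g(\ell_{N_1},1-\tilde P_3)+K\sqrt\delta=D(N_1,\tilde p(S))+K\sqrt\delta.$$

Together with (6), this proves (5).

Given the blocks, $\hat P$ is computed from $Km$ fresh requests, so $\mathbb E\|\hat P-P\|_1\le\sqrt{3/(Km)}$. Lemma 2 now gives

$$\mathbb E(K_m-K_o)_+\le C\big(Kx^{-3/2}+\sqrt{K/m}+\rho\big).\tag{7}$$

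*2) Epochs with $m>KM^2$.* Here $x>1/\theta$, so $\mathbb P(\delta>0)\le\mathbb E\delta/\theta\le2x^{-2}$. If $\delta=0$, then $\mathbf p$ is regular and $B_3\subseteq S^\star\subseteq B_2\cup B_3$. Lemma 5 and (4), with $s=N_1$, then give

$$K_m-K_o\le C\rho+CK^{1/3}\zeta^{2/3}\mathbf 1\{\zeta>\zeta_0\}+K\mathbf 1\{\zeta>1/100\}.$$

A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb E(Y-\mu)^4\le3\mu^2+\mu$. Since $(\sqrt Y-\sqrt\mu)^4\le\min\{(Y-\mu)^2,(Y-\mu)^4/\mu^2\}$, we get $\mathbb E(\sqrt Y-\sqrt\mu)^4\le4$. It follows that

$$\mathbb E\zeta^2\le36/m^2,\tag{8}$$

and therefore

$$\mathbb E(K_m-K_o)_+\le C\Big(Kx^{-2}+\rho+K^{1/3}\min\{m^{-2/3},\zeta_0^{-4/3}m^{-2}\}\Big).\tag{9}$$

*3) Summation.* Multiply (7) and (9) by $2m$ and sum over the corresponding powers of two.

- The terms $Kx^{-3/2}$, $Kx^{-2}$ and $K\eta^4$ contribute $KM$ times a convergent series.
- The term $\sqrt{K/m}$ contributes $C\sum_{m\le KM^2}\sqrt{Km}\le CKM$.
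- The last term of (9) gives two geometric series meeting at $m=1/\zeta_0$. Their sum is at most $C(K/\zeta_0)^{1/3}\le CKM$.
- The indicator in $\rho$ vanishes for $x>CM^3$, and $m\eta^2=25M\ln(2+x)$. This term contributes at most $CM\ln^2(2M)$.

Adding these contributions proves the theorem. ∎

### A. Switching cost

The policy $\mathcal H$ changes the caches at most once per epoch. A lazy version has bounded switching cost. Unlike the bound in [5, Theorem 2], which involves $\sum_i1/(K\Delta_i^2)$, ours does not depend on $\mathbf p$ or $N$.

**Theorem 2.** *There is a policy that satisfies the bound of Theorem 1 and has $S(T)\le9\log_2(KM)+C$ for all $\mathbf p$ and $T$.*

*Proof.* Follow $\mathcal H$ in epochs $m<(KM)^9$. From then on, use $\eta=\eta_0:=1/(40KM)$. Let $\sigma=(\hat{\mathbf p},\hat P)$ be the estimates that produced the current placement. For a pmf $\mathbf p'$ with masses $P'$ on the current blocks, put

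$$d(\sigma,\mathbf p')=\max\Big\{\frac{\|\hat{\mathbf p}-\mathbf p'\|_\infty}{\eta_0\theta},\ \sqrt{K/\zeta_0}\,\big\|\sqrt{\hat P}-\sqrt{P'}\big\|_2\Big\}.$$

Compute a fresh placement in the first epoch with $m\ge(KM)^9$. In each later epoch, let $\mathbf p'$ be the empirical pmf of slots $m+1,\dots,2m$, which is independent of $\sigma$. Keep the placement if $d(\sigma,\mathbf p')\le1/2$, and recompute it otherwise.

If $d(\sigma,\mathbf p)<1$, then no file is bad and $\zeta\le\zeta_0$. Since $N_1\le KM$, we also have $\eta_0\le h_{N_1}/(40M)$. By Lemmas 3 and 5, the rate is then at most $K_o$.

Say that an epoch *fails* if the fresh estimates it would compute are at distance more than $1/4$ from $\mathbf p$, or if its test has $|d(\sigma,\mathbf p')-d(\sigma,\mathbf p)|>1/4$. The binomial fourth-moment bound gives $\sum_i\mathbb E(\hat p_i-p_i)^4\le4/m^2$ for the empirical pmf of any $m$ slots. With (8) and Markov's inequality, the failure probability is at most $C(KM)^8/m^2$.

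An epoch that does not fail has rate at most $K_o$. These epochs therefore add at most $\sum_{m\ge(KM)^9}CK(KM)^8/m\le C$ to $R^+$, where the sum is over powers of two.

After the first one, a recomputation requires a failure either in its own epoch or in the epoch of the previous recomputation. Each failure is charged at most twice, and the expected number of failures is at most $C$. ∎

## IV. Lower Bound

The lower bound in [5] applies to a restricted class of policies and uses an approximate rate. The following bound allows arbitrary placement and delivery, including coded placement.

**Theorem 3.** *Let $M\ge2$ and $N\ge5KM$. For every policy $\pi$ and every integer $1\le T\le M/2$, some request distribution has $R_\pi(T)\ge KT/20$. Consequently,*

$$\frac{KM}{80}\le\inf_\pi\,\sup_{\mathbf p,\,T}R_\pi(T)\le C(KM+M\ln^2M).$$

*In particular, this minimax regret is $\Theta(KM)$ when $K\ge\ln^2M$.*

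*Proof.* Let $n=\lfloor KT/2\rfloor\in[KT/3,KM/4]$, and let $\mathbf p$ be uniform on a uniformly random set of $n$ files. These files are all popular, so $K_o\le n/M$ and $TK_o\le n/2$.

Condition on the requests before slot $t$ and on the policy's randomness. The caches $Z=(Z_1(t),\dots,Z_K(t))$ are then a fixed function of the files. Let $U$ be the set of files not yet requested, so $|U|\ge4.75KM$. Let $V\subseteq U$ consist of those requested in slot $t$. Given $|V|=v$, symmetry makes $V$ a uniform $v$-subset of $U$.

The message and $Z$ together determine $W_V$. For each value of $V$, the message therefore has at least $H(W_V\mid Z)$ bits. If vanishing error is allowed, Fano's inequality changes this by $o(F)$. Han's inequality [13, Section 17.6] states that the average entropy per element of a $v$-subset is nonincreasing in $v$. Applied conditionally on $Z$, it shows that the average of $H(W_V\mid Z)$ over $V$ is at least

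$$\frac v{|U|}H(W_U\mid Z)\ge vF\Big(1-\frac{KM}{|U|}\Big)\ge\frac{15}{19}\,vF.$$

The expected number of distinct files requested in $T$ slots is $n(1-(1-1/n)^{KT})\ge n(1-e^{-2})$. The average regret is thus at least

$$n\Big(\frac{15}{19}(1-e^{-2})-\frac12\Big)\ge0.18\,n\ge\frac{KT}{20}.$$

Taking $T=\lfloor M/2\rfloor\ge M/4$ and using Theorem 1 gives the second statement. ∎

Now let $\mathcal C$ be the class considered in [5]: the policies, including $\mathcal P$, that use a set scheme in every slot. No policy in this class satisfies Theorem 1.

**Theorem 4.** *Let $M\ge2$ be an integer and $N\ge5KM$. For every $\pi\in\mathcal C$, there are $\mathbf p$ and $T$ with $R_\pi(T)\ge(M+1)^K/305$.*

*Proof.* Put $\epsilon=2(M+1)^{-K}\le2/9$. Under $\mathbf p^\pm$, file $M+1$ has probability $(1\pm\epsilon)\theta$, and files $1,\dots,M$ share the rest equally. Each of those has probability at least $1.38\theta$. The oracle rates are

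$$K_o^+=D(M+1,1)=\frac{1-\epsilon/2}M,\qquad K_o^-=\frac{1-\epsilon}M.$$

Consider a set scheme $S$ under $\mathbf p^\pm$.

- If $|S|>M$, its rate is at least $D(M+1,1)$.
- If $|S|=M$, its rate is at least $(1\pm\epsilon)/M$.
- If $|S|<M$, it omits mass $y\ge2\theta$. Its rate is at least $Ky(1-M/N)^K\ge1.6/M$.

So no slot has negative regret. A slot has regret at least $\epsilon/(2M)$ if $|S|\le M$ under $\mathbf p^+$, or if $|S|>M$ under $\mathbf p^-$.

We have $D_{KL}(\mathbf p^+\|\mathbf p^-)\le\chi^2(\mathbf p^+\|\mathbf p^-)\le7\epsilon^2\theta$. For $t\le T:=\lceil M/(7\epsilon^2)\rceil$, the two laws of the history before slot $t$ therefore have divergence at most 1. The Bretagnolle–Huber inequality [14, Theorem 14.2], also used in [5], states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-D_{KL}(\mathbb P\|\mathbb Q)}$ for every event $A$. Hence the two regrets sum to at least $T\epsilon/(4eM)\ge1/(28e\epsilon)$. One of them is at least $(M+1)^K/(112e)$. ∎

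With $\epsilon=0$ in this example, the policy $\mathcal P$ omits file $M+1$ with probability tending to $1/2$. Each omission costs at least $(M+1)^{-K}/M$, so its regret grows linearly in $T$.

## V. Conclusions and Future Work

Bounded regret in online coded caching requires neither a gap at the threshold nor a bound on the library size. For $M\ge2$, $N\ge5KM$ and $K\ge\ln^2M$, the best uniform bound is $\Theta(KM)$.

Our constants are large and have not been optimized, and (1) can still be smaller on particular instances, for example when every file is popular by a wide margin. We do not know whether the term $M\ln^2M$ is necessary, or what the optimal regret is for $N\ll KM$. Our policy also correlates the caches, which the model allows but the oracle does not do. Whether independent placement can attain the same bound remains open.

## Appendix

### A. Delivery Scheme: Proof of Lemma 1

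Number the users so that user $k$ requests a file of level $q_{(k)}$. Consider a bit that user $k$ wants and lacks, so that $\omega_k>q_{(k)}$. Let $j$ be the least $l<k$ with $\omega_l\le q_{(l)}$, or $j=k$ if there is none. Assign the bit to the group

$$A=\{k\}\cup\{l\ge j:\omega_l\le q_{(j)}\}.$$

Then $\min A=j$. Every user in $A\setminus\{k\}$ stores the bit, because $q_{(j)}\le q_{(k)}$. Let $V_{k,A}$ be the bits of user $k$ assigned to $A$. For each $A$, the server sends the zero-padded sum $\bigoplus_{k\in A}V_{k,A}$, and every user can decode.

For $k\in A$ and $j=\min A$, the fraction $|V_{k,A}|/F$ is the probability that

- $\omega_l>q_{(l)}$ for $l<j$,
- $\omega_l\le q_{(j)}$ for $l\in A\setminus\{k\}$,
- $\omega_l>q_{(j)}$ for all $l>j$ outside $A$, and
- $\omega_k>q_{(k)}$.

Relax the last condition to $\omega_k>q_{(j)}$ and exchange coordinates $j$ and $k$. This shows that $|V_{k,A}|\le|V_{j,A}|$. Summing $|V_{j,A}|/F$ over all $A$ with minimum $j$ gives the $j$-th term of (2).

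Let $t_1\ge\dots\ge t_K$ be the terms of (2). Removing user $k$ leaves the first $k-1$ terms unchanged. For $k\le j<K$, the new $j$-th term lies in $[t_{j+1},t_j]$, by exchangeability and the ordering of the levels. So removing a user lowers (2) by an amount in $[0,1]$, and replacing a request changes it by at most 1.

Now let the coordinates be independent, and assume $q_1>0$. The general case follows by continuity. If $K_b$ users request from $B_b$, their terms in (2) add up to

$$\frac{1-q_b}{q_b}\Big(\prod_{j<b}(1-q_j)^{K_j}-\prod_{j\le b}(1-q_j)^{K_j}\Big).$$

The expectation is $\frac{1-q_b}{q_b}\big((1-X_{b-1})^K-(1-X_b)^K\big)$. This is the $b$-th term of (3), and it is at most $1/q_b-1$. With $q_4=1$, summation by parts and differentiation give

$$\frac{\partial\Phi}{\partial P_b}=Kq_b\sum_{j=b}^3\Big(\frac1{q_j}-\frac1{q_{j+1}}\Big)(1-X_j)^{K-1}\in[0,K].\qquad∎$$

### B. Proof of Lemma 2

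The count $Y$ of file $i$ is binomial with mean $\mu=xp_i/\theta$. For $x\ge2\cdot10^5$ we have $\eta^2x=25\ln(2+x)$.

If $p_i\ge\theta$, the file can be bad only when $Y\le(1-\eta/2)\mu$. By the Chernoff bound, this has probability at most $e^{-\eta^2x/8}\le x^{-3}$.

If $p_i<\theta$, let $\mu_0=(1-2\eta)x$ when $\mu<(1-2\eta)x$, and $\mu_0=x$ otherwise. The file can be bad only when $Y\ge k:=(1+\eta)\mu_0$. This has probability at most $f(\mu)=e^{k-\mu}(\mu/k)^k$. The ratio $f(\mu)/\mu$ increases on $(0,k-1]$, and $\mu\le\mu_0\le k-1$. Hence

$$f(\mu)\le\frac\mu{\mu_0}f(\mu_0)\le\frac\mu{\mu_0}e^{-\eta^2\mu_0/3}\le\frac{2p_i}\theta\,x^{-3}.$$

In both cases, file $i$ contributes at most $2p_ix^{-3}$ to $\mathbb E\delta$. ∎

### C. Proof of Lemma 3

For a step function $q:[0,1]\to[0,1]$, let $X(v)=\int_0^vq$. Then

$$K\int_0^1(1-q)(1-X)^{K-1}dv=K\int_0^1(1-X)^{K-1}dv-1+(1-X(1))^K,\tag{10}$$

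and the right side is convex in $X$.

Lay the blocks on consecutive intervals $I_1,I_2,I_3$ of lengths $P_1,P_2,P_3$. Let $X$ correspond to the levels $q(s)$, so that (10) equals $\Phi_s(P)$. Let $X^*$ correspond to level $\ell=\ell_s$ on $[0,1-p(S)]$ and level $h=h_s$ afterwards. Since $\ell=0$ or $h=1$, (10) at $X^*$ equals $D:=D(s,p(S))$.

Put $\alpha=a_2$. If $\alpha\in\{0,1\}$, then $X=X^*$ and we are done. Otherwise $n_2\ge2$. Put $Q=P_2$ and $\beta=p(S\cap B_2)/Q$, and write $X-X^*=(h-\ell)Y$.

The function $Y$ vanishes on $I_1$. At distance $v$ into $I_2$, it equals $\alpha v-(v-(1-\beta)Q)_+$. On $I_3$, it equals $(\alpha-\beta)Q$. Let $w=K(K-1)(1-X)^{K-2}$, which is nonincreasing. Convexity gives

$$\frac{D-\Phi_s}{h-\ell}\ge\int_0^1wY\,dv+K(1-X_3)^{K-1}Y(1).\tag{11}$$

If $\beta\le\alpha$, then $Y\ge0$ and we are done. Suppose $\beta>\alpha$, and put $\epsilon=5\eta\le1/4$. Regularity gives $\beta(1-\alpha)\le(1+\epsilon)\alpha(1-\beta)$. Thus

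$$\beta-\alpha\le\epsilon\beta(1-\beta),\qquad \alpha-\beta^2\ge\tfrac12\beta(1-\beta).$$

On $I_2$, the function $Y$ changes sign once, from positive to negative, at some point $v_0$. Its integral over $I_2$ is $Q^2(\alpha-\beta^2)/2$. Using $K-1\ge K/2$, we obtain

$$\int_{I_2}wY\ge w(v_0)\int_{I_2}Y\ge(1-X_2)^{K-2}\beta(1-\beta)\frac{(KQ)^2}8.$$

Moreover, $\int_{I_3}w+K(1-X_3)^{K-1}\le\frac Kh(1-X_2)^{K-1}$. Substituting both bounds in (11),

$$\Phi_s-D\le(h-\ell)(1-X_2)^{K-2}\beta(1-\beta)\Big[\frac{\epsilon KQ}h-\frac{(KQ)^2}8\Big].$$

The bracket is at most $2\epsilon^2/h^2$, so $\Phi_s-D\le\epsilon^2/(2h)\le13\eta^2/h$. Since $KQ\ge n_2/(2M)\ge1/M$, the bracket is nonpositive when $\eta\le h/(40M)$. ∎

### D. Proof of Lemma 4

If $s$ is auxiliary or $\lambda=0$, then $\Psi_s=\Phi_s$ and $\Gamma_s=0$. Assume neither holds.

The set $L$ misses $j$ given users with probability $(1-ju)^r$. Independent coordinates arise from the same construction when users join $L$ independently, and the probability is then $(1-\lambda)^j$. Put $d_j=(1-\lambda)^j-(1-ju)^r$. Expanding the logarithms gives

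$$1-ju\le(1-u)^je^{-\binom j2u^2},$$

so $d_j\ge0$.

We have $ru\ge\lambda$. If $r=1$, then $u=\lambda$. If $r\ge2$, minimality of $r$ gives $(1-u)^2<1-1/K$, so $u>1/(2K)$. For $2\le j\le\min\{K,2/\lambda\}$, it follows that $u\ge j\lambda/(4K)$ and $\binom j2ru^2\ge j^3\lambda^2/(16K)$. The last quantity is at most $1/4$, and so

$$d_j\ge(1-\lambda)^j\frac{j^3\lambda^2}{20K}.\tag{12}$$

We next find $\Lambda$ such that, with $Y\sim\mathrm{Bin}(K,\Lambda/K)$,

$$\Phi_s-\Psi_s\ge0.16\sum_{j}\mathbb P(Y\ge j)\,d_j,\qquad\lambda\Lambda\le1.2,\qquad\Gamma_s\le4\lambda(1-\lambda)\Lambda\max\{1,\Lambda\}.\tag{13}$$

Order the users by the block of their request. Give a user requesting from $B_b$ an independent coin that shows heads with probability $a_b$.

*Case $s>M$.* In (2), the event $\omega_l\le q_{(l)}$ can be realized as "$l\in L$ and coin $l$ shows heads". If $H_i$ counts the heads among the first $i$ coins, then

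$$\Phi_s-\Psi_s=\sum_i\mathbb E\,d_{H_i}\ge\sum_j\mathbb P(H_K\ge j)\,d_j.$$

The variable $H_K$ is binomial with mean $K\sum_ba_bP_b\ge s/(2M)$. Take $\Lambda=s/(2M)=1/(2\lambda)$. Then $\Gamma_s=4\lambda(1-\lambda)\Lambda^2$, and (13) holds.

*Case $s\le M$.* Now $\omega_l>q_{(l)}$ can be realized as "$l\notin L$ and coin $l$ shows tails". Let $w_j$ be the probability that the first $j$ coins show tails. Then $\Phi_s=\sum_jw_j(1-\lambda)^j$ and $\Phi_s-\Psi_s=\sum_jw_jd_j$.

The total number $Y$ of tails is binomial with mean

$$\Lambda=K(P_1+(1-a_2)P_2)\le1.2(N-s)/M,$$

so $\lambda\Lambda\le1.2$. With probability $(1-a_2P_2)^K\ge(1-1.2/K)^K\ge0.16$, no user requesting from $B_2$ gets heads. On this event all tails precede all heads, and conditionally $Y$ is binomial with mean at least $\Lambda$. Therefore

$$0.16\,\mathbb P(Y\ge j)\le w_j\le\mathbb P(Y\ge j).$$

If $\lambda\le1/2$, then $\Gamma_s=\sum_jw_j(1-(1-\lambda)^j)\le\lambda\,\mathbb E\binom{Y+1}2\le\lambda(\Lambda+\Lambda^2/2)$. If $\lambda>1/2$, then $\Gamma_s=\Phi_s\le(1-\lambda)\Lambda$. Either way, (13) holds.

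It remains to combine (12) and (13). Suppose first that $\Lambda<2$. Splitting the trials into two groups of size at least $K/3$ gives $\mathbb P(Y\ge2)\ge(1-e^{-\Lambda/3})^2\ge\Lambda^2/17$. The term $j=2$ alone yields

$$\Phi_s-\Psi_s\ge\frac{0.16\cdot0.4}{17}\cdot\frac{\lambda^2(1-\lambda)^2\Lambda^2}K\ge10^{-6}\,\frac{\Gamma_s^2}K.$$

If $\Lambda\ge2$, then $\lambda\le0.6$. For $j\le\lfloor\Lambda\rfloor$ we have $(1-\lambda)^j\ge0.16$. We also have $\mathbb P(Y\ge j)\ge1/2$, since a binomial median is at least the floor of the mean. Finally, $\sum_{j=2}^{\lfloor\Lambda\rfloor}j^3\ge4\Lambda^4/81$. Thus

$$\Phi_s-\Psi_s\ge3\cdot10^{-5}\,\frac{\lambda^2\Lambda^4}K\ge10^{-6}\,\frac{\Gamma_s^2}K.\qquad∎$$

### E. Sensitivity Calculation

Call a nondecreasing triple $q$ *light* if $n_1q_1+n_2q_2\le M$. Every $q(s)$ is light, and so is $\bar q(s)$ when $\ell_s\le1/2$. For a light triple and a regular pmf, $X_2\le1.2/K$.

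Differentiating (3) gives

$$-\frac{\partial\Phi}{\partial q_b}=KP_bI_{b,0,K-1}+K(K-1)P_b\sum_{j\ge b}P_j(1-q_j)\,I_{j,\mathbf 1\{j=b\},K-2},\tag{14}$$

where $I_{j,i,k}=\int_0^1z^i(1-X_{j-1}-zq_jP_j)^kdz$. In particular,

$$KP_b(1-X_b)^{K-1}\le-\frac{\partial\Phi}{\partial q_b}\le KP_b\Big(1+K\sum_jP_j(1-q_j)\Big).\tag{15}$$

**Lemma 6.** *Let $G=\Phi(q,\cdot)-\Phi(q',\cdot)$ for light triples $q\le q'$, or let $G=\Phi(q,\cdot)$ for a light triple $q$. Under the assumptions of Lemma 5,*

$$|G(\hat P)-G(P)|\le C\big(\sqrt{\zeta\,G(P)}+\zeta\big).$$

*Proof.* By (14), $G\ge0$. Join $P$ to $\hat P$ by the sub-probability vectors

$$Q_b(\tau)=\big((1-\tau)\sqrt{P_b}+\tau\sqrt{\hat P_b}\big)^2,\qquad0\le\tau\le1.$$

By the triangle inequality, every light triple has $X_2\le(\sqrt{1.2}+0.1)^2/K\le1.5/K$ along this path.

At a point $Q$ of the path, write an integral from (3) or (14) as $I=\int_0^1z^i(y-zv)^kdz$. Here $y=1-X_{j-1}\ge1/4$, $v=q_jQ_j$, $i\le1$ and $k\le K-1$. Integration by parts gives

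$$0\le-v\,\partial_vI=(i+1)I-(y-v)^k\le2I.$$

Homogeneity gives $0\le y\,\partial_yI=kI-v\,\partial_vI\le(K+1)I$. Consequently,

$$\sum_b|Q_b\,\partial_{Q_b}I|=X_{j-1}\partial_yI-v\,\partial_vI\le\Big(\frac{6(K+1)}K+2\Big)I\le11\,I.$$

Both (3) and (14) are nonnegative combinations of such integrals multiplied by monomials in $Q$ of degree at most two. When $G$ is a difference, integrate (14) along the segment from $q$ to $q'$. In both cases we obtain $\sum_b|Q_b\,\partial_{Q_b}G|\le13\,G$.

By Lemma 1, $|\partial_{Q_b}G|\le K$. The Cauchy–Schwarz inequality now gives

$$\Big|\frac{dG}{d\tau}\Big|\le2\sqrt{\frac\zeta K}\Big(\sum_bQ_b(\partial_{Q_b}G)^2\Big)^{1/2}\le2\sqrt{13\,\zeta\,G}.$$

Hence $\big|\sqrt{G(\hat P)}-\sqrt{G(P)}\big|\le\sqrt{13\zeta}$, which implies the claim. ∎

### F. Proof of Lemma 5

Functions are evaluated at $P$ unless stated otherwise. Put $\xi=J_{\hat s}-J_s$ and $\Gamma=\Gamma_s+\Gamma_{\hat s}$. By Lemma 4,

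$$\Psi_{\hat s}-\Phi_s\le\xi-\kappa(\Gamma_s^2+\Gamma_{\hat s}^2)\le-\frac\kappa2\Gamma_s^2+\Big(\xi-\frac\kappa4\Gamma^2\Big).$$

We must bound the last parenthesis. We may assume $\xi>0$, so $\hat s\ne s$.

For a main size $v$, write $J_v=\Phi(\bar q(v),\cdot)+E_v$. We have $|\Phi_v-\Phi(\bar q(v),P)|\le\Gamma_v$. For $v\le M$ this is the definition, and for $v>M$ the difference is the third term of (3). Regularity gives $v\le2KM$, so $\Gamma_v\le2K$ and $|E_v|\le2\Gamma_v$.

Lemma 6 applies to $|\Phi_v-\Phi(\bar q(v),\cdot)|$. The function $\Gamma_v$ is either constant, or equal to this difference and at most $K$. Therefore

$$|E_v(\hat P)-E_v(P)|\le C\big(\sqrt{\zeta\Gamma_v}+\zeta\big).$$

The reference triples are totally ordered, so Lemma 6 also applies to $G=|\Phi(\bar q(s),\cdot)-\Phi(\bar q(\hat s),\cdot)|$. Moreover, $G(P)\le\xi+2\Gamma$. Since $J_{\hat s}(\hat P)\le J_s(\hat P)$, we get $\xi\le C(\sqrt{\zeta(\xi+\Gamma)}+\zeta)$, and hence

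$$\xi\le C\big(\sqrt{\zeta\Gamma}+\zeta\big).\tag{16}$$

Maximizing over $\Gamma$ gives $\xi-\kappa\Gamma^2/4\le CK^{1/3}\zeta^{2/3}$. This settles the case $\zeta>\zeta_0$.

Now let $\zeta\le\zeta_0$. We claim that there is a universal $\gamma>0$ such that, whenever $c_1\le\gamma$,

$$\xi+2\Gamma\ge\gamma/M.\tag{17}$$

The claim finishes the proof. Indeed, (16) gives $\xi\le\Gamma+C\zeta$, so $\Gamma\ge\gamma/(4M)$ if $c_1$ is small. Then $\zeta\le\Gamma$ and $\zeta\le Cc_1\Gamma^3/K^2$. By (16) again, $\xi\le C\sqrt{c_1}\,\Gamma^2/K$, which is at most $\kappa\Gamma^2/4$ for small $c_1$.

To prove (17), let $s_1<s_2$ be the sizes $s,\hat s$ in increasing order.

*Case 1: $s_2\ge M+1/2$.* Then $\Gamma\ge1/(2M)$.

*Case 2: $s_2<M+1/2$ and $\ell_{s_1}\le1/2$.* Then also $\ell_{s_2}\le1/2$. For both sizes $v$, the number $n_2\bar q_2(v)=(v-n_3)h_v$ lies in $(v-n_3-\frac12,\,v-n_3]$. So the two values of $\bar q_2$ differ by at least $1/(2n_2)$. Between them, (15) gives $-\partial\Phi/\partial q_2\ge0.16\,n_2/(2M)$. Hence $\xi+2\Gamma\ge G(P)\ge0.04/M$.

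*Case 3: $\ell_{s_1}>1/2$.* This forces $N<2M$. Suppose for contradiction that $\Gamma<\gamma/M$. Let $\Lambda=K(P_1+(1-a_2)P_2)$, evaluated at $s_1$. By (3) and regularity,

$$\Gamma\ge\Phi_{s_1}\ge0.16\,\Lambda\,\frac{N-M}{N-s_1},\qquad\Lambda\ge KP_1+\frac{N-s_1-n_1}{2M}\ge\frac1{2M}.\tag{18}$$

Since $N-M\ge1$, for small $\gamma$ these inequalities imply $n_1\ge(N-s_1)/2$ and $KP_1/n_1\le C\gamma/M$.

If $\ell_{s_2}\le1/2$, then $N-s_1\le2n_1\le2(N-s_2)\le4(N-M)$. Then (18) gives $\Gamma\ge0.02/M$, a contradiction.

So $\ell_{s_2}>1/2$. Along the segment from $q(s_1)$ to $q(s_2)$, the level $q_3$ stays at 1 and memory moves from $B_1$ to $B_2$. Since $\zeta\le\gamma/M$, both $Q=P$ and $Q=\hat P$ satisfy

$$\frac{KQ_1}{n_1}\le\frac{C\gamma}M,\qquad\frac{KQ_2}{n_2}\ge\frac1{4M},\qquad K(Q_1+Q_2)\le C,\qquad X_2\le\frac{1.5}K.$$

By (15), each unit of memory moved costs at most $C\gamma/M$ and saves at least $1/(64M)$. For small $\gamma$, it follows that $\Phi_{s_2}<\Phi_{s_1}$ at both $P$ and $\hat P$.

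For these two sizes $J_v=\Phi_v-\kappa\Phi_v^2$, which is strictly increasing in $\Phi_v\in[0,K]$. Therefore $\hat s=s_2$ and $\xi<0$, a contradiction. This proves (17) and the lemma. ∎
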